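\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lemma}[thm]{Lemma}
\newtheorem{corollary}[thm]{Corollary}
\newtheorem{remark}[thm]{Remark}
\newtheorem{notn}{Notation}
\newtheorem{problem}{Problem}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\loss}{loss}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\fl}{fl}

\title[Polynomial regression in $p$-adic metric spaces]{An approximation scheme for polynomial regression in $p$-adic metric spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Polynomials fitted under a $p$-adic loss are a natural model for hierarchical data, but they have so far been trained by heuristics or by a search that is exponential in the degree. We prove that, for each fixed prime $p$, the $p$-adic sum of residuals can be minimised to within a factor $1+\varepsilon$ in deterministic time $2^{O(\log^2(1/\varepsilon))}L^{O(1)}$, where $L$ is the length of the input. The degree is unrestricted, and nothing is assumed about the data. Under the Satisfiability Hypothesis the exponent $2$ cannot be lowered, and the exact problem is NP-hard.

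The algorithm rests on an approximate form of the fundamental theorem of algebra: every polynomial over $\Q_p$ agrees, to $j$ significant digits at every point of $\Q_p$, with a product of polynomials of degree $O(pj)$. From this we deduce that any loss which reads only a fixed number of significant digits of each prediction can be minimised exactly in polynomial time.

As applications, we train Zubarev's universal model for functions of many $p$-adic variables, find optimal $p$-adic polynomial classifiers, and learn $p$-adic polynomials from an arbitrary distribution with arbitrary noise.
\end{abstract}
\keywords{machine learning, $p$-adic regression, approximation schemes}
\maketitle

\section{Introduction}

A position in a hierarchy can be written as a $p$-adic integer, and the $p$-adic distance between two positions then measures how early their paths part. To learn from such data we need a class of models that is rich enough to describe it, and a way of finding a model in the class with small $p$-adic loss.

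Polynomials meet the first requirement. By Mahler's theorem they approximate every continuous function $\Z_p\to\Q_p$, and by interleaving digits a function of many variables can be turned into a function of one \cite{zubarev}.

The second requirement is the obstacle. The loss is locally constant almost everywhere, so it has no useful gradient. Baker, McCallum and Pattinson \cite{bmp} proved that an optimal polynomial of degree at most $n$ passes through $n+1$ of the $k$ data points. That leaves $\binom{k}{n+1}$ candidates, and it is only for large $n$ that polynomials are expressive.

Can a polynomial of high degree be trained at all, with a guarantee?

We show that it can, and we determine the cost. Fix a prime $p$, and let $L$ be the length of the input in bits.
\begin{description}
\item[Upper bound] A polynomial whose loss is at most $1+\varepsilon$ times the minimum can be found in time $2^{O(\log^2(1/\varepsilon))}L^{O(1)}$, for every degree and every dataset (Theorem~\ref{main}).
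\item[Lower bound] Under the Satisfiability Hypothesis, $\log^2$ cannot be replaced by $\log^{2-\delta}$ for any $\delta>0$ (Theorem~\ref{lower}). Finding the exact minimum is NP-hard (Theorem~\ref{exact}).
\end{description}

Why should polynomials be easier than general linear models?

A polynomial can be described by its factors as well as by its coefficients. Relative errors do not accumulate when $p$-adic numbers are multiplied, so a fixed number of digits of each factor determines the same number of digits of the product, however many factors there are. We show that factors of bounded degree suffice, and that factors with roots in one branch of the hierarchy pass very little information to the other branches. This permits dynamic programming on the hierarchy. Applying that repeatedly to the residuals gives a descent method which approaches the global minimum from any dataset.

\subsection{Structure of the paper}

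Section~\ref{overview} fixes notation. Section~\ref{regression} states the problem and shows that its exact form is intractable. Section~\ref{factorisation} proves the factorisation theorem, and Section~\ref{digits} uses it to optimise the leading digits of a polynomial's values. Section~\ref{implications} derives the approximation scheme and the matching lower bound. We finish with three applications and some open problems.

This work began from two questions. The first open problem of \cite{bmp} asks whether a small prime allows anything faster than exhaustive search; we answer its polynomial case. Zubarev \cite[Section 4]{zubarev} leaves open whether his polynomial model has an adequate deterministic training algorithm, and proposes a random walk instead.

For linear models in many variables, NP-hardness was proved by Baker \cite{baker} when $p=2$ and by Mihara \cite{mihara-hard} for every $p$. Martins \cite{martins} gives efficient algorithms when the sum of the residuals is replaced by their maximum. Mihara \cite{mihara-poly} compares heuristics for polynomial regression, and continuous optimisation methods for $p$-adic models are developed in \cite{lezeau,salazar}. We know of no earlier polynomial-time algorithm that achieves even a constant factor for polynomials of unbounded degree.

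Several of our tools have older relatives. Describing the leading digits of a given polynomial ball by ball is familiar from $p$-adic cell decomposition \cite{denef}. The short expansions in Section~\ref{digits} resemble those of the fast multipole method \cite{fmm}. The descent in Section~\ref{implications} follows the majorise--minimise principle \cite{mm}, and repeated refitting of residuals is also used in robust polynomial regression over the reals \cite{kkp}.

\section{A brief overview of $p$-adic precision}\label{overview}

The prime $p$ is fixed throughout, and implied constants may depend on it. We write $|z|=p^{-v(z)}$ for the $p$-adic absolute value, extended to an algebraic closure $\overline{\Q}_p$ of $\Q_p$. Conjugates over $\Q_p$ have the same absolute value. Cardinality is written $\#$, and $\|f\|$ is the largest absolute value of a coefficient of the polynomial $f$. If $|z|,|z'|\le1$ then $|f(z)|\le\|f\|$ and $|f(z)-f(z')|\le\|f\|\,|z-z'|$.

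\begin{notn}
Let $j\ge1$ be an integer. For $z,z'\in\Q_p$ we write $z\approx z'$ if $|z-z'|\le p^{-j}|z|$, and say that they agree to $j$ significant digits. The class of $z$ is written $[z]$.
\end{notn}

Since $z\approx z'$ means $z'\in z(1+p^j\Z_p)$, and $1+p^j\Z_p$ is a multiplicative group, this is an equivalence relation, and $[z]$ and $[z']$ determine $[zz']$.

As in $p$-adic floating-point arithmetic \cite{caruso}, we can also restrict the range of the exponent. For an integer $M\ge0$ put
\[
\fl_{j,M}(z)=\begin{cases}\text{underflow}&\text{if }|z|<p^{-M},\\ [z]&\text{if }p^{-M}\le|z|\le p^M,\\ \text{overflow}&\text{if }|z|>p^M.\end{cases}
\]
This function takes at most $(2M+1)p^j+2$ values.

We will twice use the following consequence of the strong triangle inequality. It is the basis of Baker's forcing method \cite{baker,mihara-hard}.
\begin{equation}\label{forcing}
|z-a|+|z-b|\ \ge\ |a-b|+\min(|z-a|,|z-b|).
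\end{equation}

\section{Univariate $p$-adic polynomial regression}\label{regression}

\begin{problem}\label{prob}
Given $n\ge0$, data points $(x_1,y_1),\dots,(x_k,y_k)\in\Q^2$ and positive integer weights $w_1,\dots,w_k$, find $P\in\Q[X]$ of degree at most $n$ that minimises
\[
\loss(P)=\sum_{i=1}^k w_i\,|P(x_i)-y_i|.
\]
\end{problem}

We call the $x_i$ \emph{nodes}; they may repeat. All numbers are written in binary, and $L$ is the total length of the input. We write $\OPT$ for the infimum of the loss, which by continuity is the same over $\Q_p[X]$ as over $\Q[X]$. By interpolation we may assume $n<k$. Our algorithms allow arbitrary weights, while our hardness results use unit weights and distinct nodes.

\subsection{Good solutions can be made to interpolate}

With unit weights and at least $n+1$ nodes, all distinct, the minimum is attained and every minimiser passes through at least $n+1$ data points \cite[Theorem 1 and Corollary 3]{bmp}. The pivoting step in that proof also gives the following.

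\begin{lemma}[\cite{bmp}]\label{pivot}
Given $P\in\Q[X]$ of degree at most $n$, one can find in polynomial time at most $n+1$ data points, with distinct nodes, whose interpolant $\tilde P$ of least degree satisfies $|\tilde P(x_i)-y_i|\le|P(x_i)-y_i|$ for all $i$.
\end{lemma}

\begin{proof}
Begin with $I=\emptyset$, and write $Z=\prod_{i\in I}(X-x_i)$. While $\#I\le n$ and $Z$ is non-zero at some node, choose $i$ with $Z(x_i)\ne0$ for which $c=(y_i-P(x_i))/Z(x_i)$ has least absolute value. Replace $P$ by $P+cZ$ and add $i$ to $I$. The change in each residual is no larger than that residual, so none grows, and those indexed by $I$ are zero. At the end, $P$ agrees at every node with the interpolant of the points in $I$. Each step adds only polynomially many bits to the coefficients.
\end{proof}

\subsection{Exact minimisation is intractable}

Section 5 of \cite{bmp} considers data lying on a polynomial of higher degree. In this setting the exact problem becomes hard as soon as the degree is higher by two.

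\begin{thm}\label{exact}
Consider Problem~\ref{prob} with unit weights, distinct nodes, and $y_i=R(x_i)$ for a given $R\in\Q[X]$. If $\deg R=n+1$, it can be solved in polynomial time. If $\deg R=n+2$, it is NP-hard.
\end{thm}

\begin{proof}
Let $\deg R=n+1$. We may scale the set $S$ of nodes so that $S\subset\Z$. By the result quoted above, we must choose $B\subseteq S$ with $\#B=n+1$ to minimise $\sum_{x\in S}\prod_{b\in B}|x-b|$. For a ball $D\subseteq\Z_p$, let $V(D,\nu)$ be the corresponding minimum with $S\cap D$ in place of $S$ and $\nu$ in place of $n+1$. If $D$ contains one node then $V(D,0)=1$, $V(D,1)=0$, and $V(D,\nu)=\infty$ otherwise. If $D$ has radius $\rho$ and its maximal proper sub-balls meeting $S$ are $D_1,\dots,D_q$, then
\[
V(D,\nu)=\min_{\nu_1+\dots+\nu_q=\nu}\ \sum_{l=1}^q\rho^{\nu-\nu_l}V(D_l,\nu_l).
\]
This recursion finds $V(\Z_p,n+1)$, and an optimal $B$, in polynomial time.

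For the second statement we use the link between subset sums and the second coefficient of a polynomial, which is known from Reed--Solomon decoding \cite{chengmurray}. Take an instance of Subset Sum with positive integers $s_1,\dots,s_N$, where $N\ge2$, and target $\sigma$. Let $T$ be least with $p^T>N^{N+2}$. The nodes are $0$, together with $c$ and $c+p^Ts_c$ for $1\le c\le N$. Put
\[
n=N-1,\qquad \Sigma=\tfrac12N(N+1)+p^T\sigma,\qquad R=X^{N+1}-\Sigma X^N.
\]
The differences $R-P$ are exactly the monic rational polynomials of degree $N+1$ whose roots sum to $\Sigma$. Define
\[
\kappa_c=\prod_{0\le c'\le N,\ c'\ne c}|c-c'|,\qquad \theta=\sum_{c=1}^N\kappa_c\,|p^Ts_c|<N^{-N-1}.
\]

Suppose $\loss(P)\le\theta$. For each $c\in\{0,\dots,N\}$, some root $\alpha_c\in\overline\Q_p$ of $R-P$ then satisfies $|\alpha_c-c|<1/N$. Since $|c-c'|\ge1/N$ for $c\ne c'$, these are all $N+1$ roots, and
\[
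\loss(P)=\kappa_0|\alpha_0|+\sum_{c=1}^N\kappa_c\bigl(|\alpha_c-c|+|\alpha_c-c-p^Ts_c|\bigr).
\]
By \eqref{forcing}, we must have $\alpha_0=0$ and $\alpha_c\in\{c,c+p^Ts_c\}$. The roots sum to $\Sigma$, so a subset of the $s_c$ sums to $\sigma$. Conversely, such a subset gives a choice of roots with loss $\theta$.
\end{proof}

\section{Approximate Factorisation Theorem}\label{factorisation}

A real polynomial is a product of factors of degree at most two, whereas $\Q_p$ has irreducible polynomials of every degree. In this section we show that the difference disappears at any fixed relative precision, apart from the size of the bound.

\begin{thm}\label{factor}
Let $j\ge1$ and $m=2(p+1)j+1$. For every non-zero $f\in\Q_p[X]$ there is a $g\in\Q_p[X]$ of the same degree, all of whose irreducible factors have degree at most $m$, such that $g(x)\approx f(x)$ for every $x\in\Q_p$.
\end{thm}

\begin{proof}
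The relation $\approx$ is transitive and respects products. By induction on the degree it is therefore enough to prove the following assertion.
\begin{quote}
If $f$ is monic and irreducible of degree $\nu>m$, then some reducible $g$ of degree $\nu$ satisfies $g(x)\approx f(x)$ for all $x\in\Q_p$.
\end{quote}

Let $\alpha$ be a root of $f$, let $a\in\Q_p$ be as close as possible to $\alpha$, and put $\delta=|\alpha-a|>0$. Such an $a$ exists by local compactness. For $x\in\Q_p$ we have $|x-\alpha|=\max(|x-a|,\delta)$, and the same holds for every conjugate of $\alpha$. After replacing $f$ by $p^{-t\nu}f(a+p^tX)$ for a suitable integer $t$, we may assume that $a=0$ and $p^{-1/2}\le\delta\le p^{1/2}$. All the roots now have absolute value $\delta$, and
\[
|f(x)|=\max(|x|,\delta)^\nu\qquad(x\in\Q_p).
\]

Let $E\in\Z_p[X]$ be a monic quadratic that is irreducible modulo $p$, and let $\theta$ be a root of $E$. Then $|\theta|=|\theta^p-\theta|=1$, and $|u_0+u_1\theta|=\max(|u_0|,|u_1|)$ for $u_0,u_1\in\Q_p$. We will subtract from $f$ a polynomial that equals $f$ at $\theta$ but is negligible on $\Q_p$. Put
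\[
W=X^e(X^p-X)^j,\qquad e=\begin{cases}\lceil\nu/2\rceil&\text{if }\delta\le1,\\0&\text{if }\delta>1.\end{cases}
\]
Since $|W(\theta)|=1$ and $|f(\theta)|\le\max(1,\delta)^\nu$, we can write $f(\theta)/W(\theta)=u_0+u_1\theta$ with $|u_0|,|u_1|\le\max(1,\delta)^\nu$. Let $R=(u_0+u_1X)W$. From $\nu\ge2(p+1)j+2$ we get
\begin{equation}\label{degree}
1+\lceil\nu/2\rceil+pj\le\nu-j.
\end{equation}

We claim that $|R(x)|\le p^{-j}|f(x)|$ for all $x\in\Q_p$. Recall that $|x^p-x|\le p^{-1}$ on $\Z_p$.
\begin{itemize}
\item If $\delta\le1$ and $|x|<1$, then $|R(x)|\le p^{-\nu/2-j}\le p^{-j}\delta^\nu$.
\item If $\delta\le1$ and $|x|=1$, then $|R(x)|\le p^{-j}$ and $|f(x)|=1$.
\item If $\delta>1$ and $|x|\le1$, then $|R(x)|\le p^{-j}\delta^\nu$.
\item If $|x|\ge p$, then $\max(1,\delta)^\nu|x|^e\le|x|^{\lceil\nu/2\rceil}$ for either choice of $e$. Hence \eqref{degree} gives $|R(x)|\le|x|^{\nu-j}\le p^{-j}|x|^\nu$.
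\end{itemize}
So $g=f-R$ satisfies $g(x)\approx f(x)$ on $\Q_p$. It has degree $\nu>2$ by \eqref{degree}, and it is divisible by $E$ because $g(\theta)=0$.
\end{proof}

\section{Leading Digit Theorem}\label{digits}

We now show that the floating-point values of a polynomial can be optimised exactly. The cost at each node is arbitrary, and need not be a distance.

\begin{thm}\label{leading}
Let $S\subset\Q$ be finite and non-empty, and let $n,M\ge0$ and $j\ge1$. For each $x\in S$ let $\ell_x:\Q_p\to\Q\cup\{+\infty\}$ be a function that depends only on $\fl_{j,M}$, given as a table. Let $L$ bound the total length of $S$ and $n$, and the length of each table entry. Then a polynomial $Q$ that minimises
\[
\sum_{x\in S}\ell_x(Q(x))
\]
among all polynomials in $\Q_p[X]$ of degree at most $n$ can be found in deterministic time $2^{O(j^2)}(L+M)^{O(1)}$. Its coefficients lie in $\Z[1/p]$, and their length is polynomial in $j$, $M$ and the length of $S$.
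\end{thm}

The proof occupies this section. By interpolation we may assume $n<\#S$. After multiplying the nodes by a positive integer we may assume $S\subset p^j\Z$. Let $h\ge0$ be the least integer such that distinct nodes are at distance at least $p^{-h}$. Lagrange's formula shows that an interpolant $I$ of least degree through at most $n+1$ nodes satisfies
\begin{equation}\label{lagrange}
\|I\|\le p^{nh}\max|I(x)|,
\end{equation}
where the maximum is over those nodes. Let $m$ be as in Theorem~\ref{factor}, and put
\[
B=M+2nh+j+\#S,\qquad H=2B+nh,\qquad B'=B+n(H+1).
\]

\subsection{A finite set of factors}

Consider the balls $D=x+p^t\Z_p$ with $x\in S$ and $0\le t\le H+1$. They form a tree under inclusion, with root $\Z_p$ and at most $p$ children at each vertex. We call $t$ the \emph{level} of $D$, and fix a node $a_D\in S\cap D$.

A monic polynomial \emph{belongs to} a ball $D$ of level $t\le H$ if each of its roots $\alpha$ satisfies
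\begin{equation}\label{belongs}
|\alpha-a_D|\le p^{-t+1/2}\qquad\text{and}\qquad|\alpha-x|\ge p^{-t-1/2}\ \text{ for all }x\in S.
\end{equation}
An \emph{atom} of $D$ is a polynomial that belongs to $D$ and has the form $p^{t\nu}F((X-a_D)/p^t)$, where $F$ is monic of degree $\nu\in\{1,\dots,m\}$ and its other coefficients lie in $p^{-m}\{0,1,\dots,p^{2m+j}-1\}$. Balls of level $H+1$ have no atoms.

Each ball has $2^{O(j^2)}$ atoms. We can list them, because \eqref{belongs} can be read from the Newton polygons of the polynomial expanded about the nodes. By \eqref{belongs}, an atom $f$ of degree $\nu$ satisfies
\begin{equation}\label{atomsize}
p^{-(H+1)\nu}\le|f(x)|\le p^{\nu}\qquad(x\in S).
\end{equation}
A \emph{scalar} is a number $p^eu$ with integers $-B'\le e\le B'$ and $0<u<p^j$, where $p\nmid u$.

\begin{lemma}\label{words}
For every $Q\in\Q_p[X]$ of degree at most $n$, there is a polynomial of degree at most $n$ which is a scalar times a product of atoms, and which has the same value of $\fl_{j,M}$ as $Q$ at every node.
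\end{lemma}

\begin{proof}
We change $Q$ several times, never altering its floating-point values on $S$.

\emph{Bounding the values.} Let $S'$ be the set of nodes at which $Q$ does not overflow. If $\#S'>n$ then $\|Q\|\le p^{M+nh}$ by \eqref{lagrange}. Otherwise let $I$ interpolate $Q$ on $S'$, with $I=0$ if $S'$ is empty, and replace $Q$ by
\[
I+p^{-(M+2nh+1)}\prod_{x\in S'}(X-x).
\]
On $S\setminus S'$ the second term has absolute value at least $p^{M+nh+1}$, and $\|I\|\le p^{M+nh}$, so these nodes still overflow. In both cases $\|Q\|\le p^B$.

Adding $bp^{M+j}$ to $Q$, for an integer $b$, changes no floating-point value. For each node $x$, at most one $b\in\{0,\dots,\#S\}$ gives $|Q(x)+bp^{M+j}|\le p^{-M-j-\#S}$, since two such values would be congruent modulo $p^{\#S}$. Some $b$ is therefore good for all nodes, and we may assume
\begin{equation}\label{range}
p^{-B}\le|Q(x)|\le p^B\qquad(x\in S).
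\end{equation}

\emph{Placing the factors.} By Theorem~\ref{factor} we may also assume that the irreducible factors of $Q$ have degree at most $m$. This preserves \eqref{range}, so $\|Q\|\le p^{B+nh}$ by \eqref{lagrange}. Let $f$ be a monic irreducible factor, with a root $\alpha$.

If $|\alpha|\ge1$, then $f(x)\approx f(0)$ on $S$, because $|x/\alpha|\le p^{-j}$ there. We will replace such a factor by the constant $f(0)$.

If $|\alpha|<1$, then for $x\in S$ we have $p^{-B}\le|Q(x)-Q(\alpha)|\le p^{B+nh}|x-\alpha|$. So the distance from $\alpha$ to a nearest node $x_0$ is $p^{-\lambda}$ with $0<\lambda\le H$. Let $t\in\{0,\dots,H\}$ be an integer nearest to $\lambda$. Then $f$ belongs to $D=x_0+p^t\Z_p$.

\emph{Rounding the factors.} Write such an $f$ as $p^{t\nu}F((X-a_D)/p^t)$, and let $S_D=(S-a_D)/p^t$. Condition \eqref{belongs} says that $F$ has no root in
\[
\Omega=\{z\in\overline\Q_p:\ |z|>p^{1/2},\ \text{or }|z-s|<p^{-1/2}\text{ for some }s\in S_D\}.
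\]
Let $z\in\Omega$ and let $\sigma$ be a root of $F$. If $|z|>p^{1/2}$ then $|z-\sigma|=|z|$. Otherwise $z$ is within less than $p^{-1/2}$ of some $s\in S_D$. As $s$ is rational and $|s|\le p^{1/2}$, we have $|s|\le1$, so $|z|\le1$; also $|z-\sigma|=|s-\sigma|\ge p^{-1/2}$. In both cases
\[
|F(z)|\ge p^{-m/2}\max(1,|z|)^\nu .
\]
The coefficients of $F$ lie in $p^{-m}\Z_p$. Round the non-leading ones, modulo $p^{m+j}\Z_p$, into the set allowed for atoms, and call the result $\tilde F$. Then $|\tilde F(z)-F(z)|\le p^{-j}|F(z)|$ on $\Omega$. Hence $\tilde F$ has no root in $\Omega$ and defines an atom of $D$. Since $S_D\subset\Omega$, this atom agrees with $f$ to $j$ significant digits on $S$.

After these replacements $Q$ is a constant $c$ times a product of atoms. By \eqref{atomsize} and \eqref{range} we have $-B'\le v(c)\le B'$, so $c$ agrees with a scalar to $j$ significant digits.
\end{proof}

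\subsection{What passes between a ball and its complement}

From now on each atom is labelled with its ball, and all products have degree at most $n$. Fix a ball $D$ of the tree.
\begin{itemize}
\item A \emph{part} for $D$ is a product $F$, possibly empty, of atoms of balls contained in $D$. Its \emph{signature} consists of $\deg F$ and the classes $[F(x)]$ for $x\in S\setminus D$.
\item A \emph{context} for $D$ is a polynomial $G$ that is a scalar times a product of atoms of balls not contained in $D$. Its \emph{signature} consists of $\deg G$ and the classes $[G(x)]$ for $x\in S\cap D$.
\end{itemize}

\begin{lemma}\label{signatures}
The parts for $D$ have at most $\Lambda$ signatures, and so do the contexts for $D$, where $\Lambda=(n+1)(4B'+1)p^{2j^2+j}$.
\end{lemma}

\begin{proof}
Suppose that $R(Z)=\prod_\beta(1-\beta Z)$ lies in $\Q_p[Z]$ and that every $|\beta|\le p^{-1/2}$. The coefficient of $Z^l$ then has absolute value at most $p^{-l/2}$. So $R(z)$ is a unit for $z\in\Z_p$, and the function $z\mapsto[R(z)]$ on $\Z_p$ is determined by the coefficients of $Z,\dots,Z^{2j-1}$ modulo $p^j$. There are at most $p^{2j^2}$ such functions, whatever the degree of $R$.

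Let $D$ have level $t$, and write $a=a_D$. Every root $\alpha$ of a part $F$ has $|\alpha-a|\le p^{-t+1/2}$, while every $x\in S\setminus D$ has $|x-a|\ge p^{-t+1}$. Hence
\[
F(x)=(x-a)^{\deg F}\prod_\alpha\Bigl(1-\frac{\alpha-a}{p^{t-1}}\cdot\frac{p^{t-1}}{x-a}\Bigr),
\]
and the product is of the kind just considered. This gives at most $(n+1)p^{2j^2}$ signatures.

Now let $\alpha$ be a root of an atom of a ball $D'\not\subseteq D$, of level $t'$. If $t'<t$, then \eqref{belongs} gives $|\alpha-a|\ge p^{-t'-1/2}\ge p^{-t+1/2}$. If $t'\ge t$, then $D'$ is disjoint from $D$, so $|a_{D'}-a|\ge p^{-t+1}>|\alpha-a_{D'}|$, and again $|\alpha-a|\ge p^{-t+1/2}$. For a context $G$ and $x\in S\cap D$, the product in
\[
G(x)=G(a)\prod_\alpha\Bigl(1-\frac{p^t}{\alpha-a}\cdot\frac{x-a}{p^t}\Bigr)
\]
is therefore of the same kind. By \eqref{atomsize} we have $-2B'\le v(G(a))\le2B'$, which leaves at most $(4B'+1)p^j$ choices for $[G(a)]$.
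\end{proof}

\subsection{Dynamic programming}

\begin{proof}[Proof of Theorem~\ref{leading}]
For each ball $D$ we first list one context of each signature. Start with the scalars, repeatedly multiply by the permitted atoms while the degree remains at most $n$, and discard any product whose signature has been seen. This reaches every signature, because the degree and classes of a product are determined by those of its factors.

Call a product of atoms of $D$ alone \emph{local}. In the same way we list one local product for each possible combination of a degree and classes on all of $S$. A local product is a part for $D$ and a context for each child of $D$, so by Lemma~\ref{signatures} this list has at most $\Lambda^{p+1}$ members.

Put $\cost_D(Q)=\sum_{x\in S\cap D}\ell_x(Q(x))$, which depends only on the classes $[Q(x)]$ for $x\in S\cap D$. Working up from the leaves, we compute a list $\mathcal R_D$ of at most $\Lambda^2$ parts with this property:
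\begin{quote}
For every part $F$ and context $G$ for $D$ with $\deg(GF)\le n$, some $F'\in\mathcal R_D$ has the same signature as $F$ and satisfies $\cost_D(GF')\le\cost_D(GF)$.
\end{quote}
At level $H+1$ we take $\mathcal R_D=\{1\}$. Suppose that $D$ has children $D_1,\dots,D_q$. A \emph{candidate} is a product $F_0F_1\cdots F_q$ of degree at most $n$, with $F_0$ a listed local product and $F_l\in\mathcal R_{D_l}$. For each listed context $G$ and each signature of a candidate, put into $\mathcal R_D$ one candidate $F'$ of that signature which minimises $\cost_D(GF')$.

To check the property, write a given part as $F=F_0F_1\cdots F_q$, with $F_0$ local and $F_l$ a part for $D_l$. Replace $F_0$ by its listed representative, which changes no class on $S$. Then take $l=1,\dots,q$ in turn. The polynomial $GF_0\prod_{l'\ge1,\,l'\ne l}F_{l'}$ is a context for $D_l$. So we can replace $F_l$ by a member of $\mathcal R_{D_l}$ without changing the degree or any class outside $D_l$, and without raising $\cost_{D_l}$. The outcome is a candidate with the signature of $F$ and no greater cost in the context $G$. The candidate retained for the signatures of $F$ and $G$ is at least as good.

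At the root, the contexts are the scalars. By Lemma~\ref{words}, the cheapest polynomial $cF$, with $c$ a scalar and $F\in\mathcal R_{\Z_p}$, is a global minimiser.

There are at most $(H+2)\#S$ balls, each with $2^{O(j^2)}$ atoms and at most $\Lambda^{3p+1}$ candidates. Every polynomial we handle is a product of at most one scalar and $n$ atoms. Its coefficients lie in $\Z[1/p]$ and have length polynomial in $j$, $M$ and the length of $S$, and this remains true when the scaling of the nodes is undone. The time bound follows.
\end{proof}

\section{Implications of the Leading Digit Theorem for Machine Learning}\label{implications}

The regression loss is not a function of a few leading digits. A good fit may cancel thousands of digits of the targets, and a single outlier may be far larger than all the other data. We overcome this by applying Theorem~\ref{leading} to a correction of the current model.

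\subsection{Algorithm}

\begin{thm}\label{main}
There is a deterministic algorithm which, given an instance of Problem~\ref{prob} and $0<\varepsilon\le1/2$, finds $P\in\Q[X]$ of degree at most $n$ with
\[
\loss(P)\le(1+\varepsilon)\,\OPT
\]
in time $2^{O(\log^2(1/\varepsilon))}L^{O(1)}$.
\end{thm}

\begin{proof}
If the linear system $P(x_i)=y_i$ has a solution, return it. Otherwise linear algebra gives rational numbers $\lambda_i$ of polynomial length with $\sum_i\lambda_ix_i^l=0$ for $0\le l\le n$ and $\sum_i\lambda_iy_i=1$. Every $P$ then has $\sum_i\lambda_i(y_i-P(x_i))=1$. Hence $\OPT\ge1/\max_i|\lambda_i|\ge2^{-b}$ for a computable $b=L^{O(1)}$.

Let $j$ be least with $\eta=p^{-j}\le\varepsilon/6$, and put $w=\sum_iw_i$. Choose non-negative integers $M$ and $\tau$, polynomial in $L$ and $j$, such that
\[
p^M\ge\loss(0),\qquad wp^{-M}\le\eta2^{-b},\qquad\eta^\tau\loss(0)\le\eta2^{-b}.
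\]
Start from $P=0$ and repeat the following step $\tau$ times. Compute the residuals $r_i=y_i-P(x_i)$. For each node $x$ put
\[
\ell_x(z)=\sum_{i:\,x_i=x}w_i\max\bigl(|z-r_i|,\ \eta|r_i|,\ p^{-M}\bigr)\qquad\text{if }|z|\le p^M,
\]
and $\ell_x(z)=+\infty$ otherwise. Find a polynomial $Q$ of degree at most $n$ that minimises $\sum_x\ell_x(Q(x))$. Replace $P$ by $P+Q$ if this lowers the loss.

To apply Theorem~\ref{leading} we must check that $\ell_x$ depends only on $\fl_{j,M}$. Suppose $z\approx z'$. If $|z|>|r_i|$, then $|z-r_i|=|z|=|z'|=|z'-r_i|$. If $|z|\le|r_i|$, then $|z-z'|\le\eta|r_i|$, so the maximum is again the same for $z$ and $z'$. If instead $z$ and $z'$ both underflow, then $|z-z'|<p^{-M}$, with the same conclusion.

Now let $P^*$ be any polynomial of degree at most $n$ with $\loss(P^*)\le\loss(0)$. We also have $\loss(P)\le\loss(0)$, and the weights are at least $1$. So $Q^*=P^*-P$ has absolute value at most $p^M$ at every node. Therefore
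\[
\loss(P+Q)\le\sum_x\ell_x(Q(x))\le\sum_x\ell_x(Q^*(x))\le\loss(P^*)+\eta\loss(P)+wp^{-M}.
\]
Take the infimum over $P^*$ and iterate. After $\tau$ steps,
\begin{equation}\label{descent}
\loss(P)\le\frac{\OPT+wp^{-M}}{1-\eta}+\eta^\tau\loss(0).
\end{equation}
This is at most $\bigl(\frac{1+\eta}{1-\eta}+\eta\bigr)\OPT\le(1+\varepsilon)\OPT$.

The bound on the length of $Q$ in Theorem~\ref{leading} does not depend on the costs. So all the polynomials, residuals and table entries have length polynomial in $L$ and $j$. As $j=O(\log(1/\varepsilon))$, the time is as stated.
\end{proof}

\begin{remark}\label{constants}
By Lemma~\ref{pivot}, the output can be taken to be the interpolant of at most $n+1$ observed points. With the dependence on $p$ made explicit, the running time is $2^{O(p^2j^2\log p)}L^{O(p)}$. The theorem concerns small primes, and we do not claim that the algorithm is practical in this form.
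\end{remark}

\subsection{The exponent is optimal}

The square in Theorem~\ref{main} has a simple source: about $j$ coefficients, of $j$ digits each, pass between a ball and its complement. We show that nearly all of this information can be used to encode a Boolean formula.

We use the Satisfiability Hypothesis of Stearns and Hunt \cite{sh}. It is equivalent to the statement that, for every $\delta>0$, 3SAT with $\mu$ clauses has no deterministic algorithm running in time $2^{O(\mu^{1-\delta})}$ \cite[Lemma 2.1]{mit}. It is unaffected by the recent refutations of the Exponential Time Hypothesis; see \cite{mit}.

\begin{thm}\label{lower}
Assume the Satisfiability Hypothesis, and let $0<\delta<1$. No deterministic algorithm finds a $(1+\varepsilon)$-approximate solution of Problem~\ref{prob} in time $2^{O(\log^{2-\delta}(1/\varepsilon))}L^{O(1)}$, even for unit weights and distinct integer nodes.
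\end{thm}

\begin{proof}
From a formula with $\mu\ge2$ clauses we will build an instance in which both $L$ and $1/\varepsilon$ are $2^{O(\sqrt\mu\log\mu)}$. Put $r=\lceil\sqrt\mu\rceil\ge2$, and let $N$ be the least power of $p$ exceeding $5\mu$. Then $2r<N$ and $|N|=1/N$, and $1/N<|i|\le1$ for $0<i<N$.

\emph{A short linear system.} Write a negated variable $b$ as $1-b$. A clause with literals $l_1,l_2,l_3$ is satisfied exactly when $l_1+l_2+l_3-1-s-s'=0$ for some values of two new Boolean variables $s,s'$. The left side always lies between $-3$ and $2$. Divide these equations into $r$ groups of at most $r$, and add up each group with multipliers $1,4,16,\dots$. After adding unused variables, we have an integer system
\begin{equation}\label{system}
\sum_{c=1}^{N-1}C_{lc}\,b_c=T_l\qquad(1\le l\le r)
\end{equation}
which has a Boolean solution exactly when the formula is satisfiable. If a Boolean vector violates an equation, the two sides differ by a non-zero integer strictly between $-4^r$ and $4^r$. That difference has $p$-adic absolute value at least $N^{-r}$.

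\emph{The nodes.} For $1\le c<N$ and $1\le l\le r$ put
\[
U_c=\{c+N^{12}i:1\le i\le2r\},\qquad A_c=\{c+Ni:1\le i\le r\},\qquad g_l=Nl.
\]
Let $U=\bigcup_cU_c$ and $A=\bigcup_cA_c$; each has at most $N^2$ elements. The nodes in $U_c$ will hold $2r$ copies of the bit $b_c$. Those in $A$ will check that the copies agree, and $g_l$ will check equation $l$.

Two members of $U_c$ are at a distance between $N^{-13}$ and $N^{-12}$. Any other two distinct nodes are at a distance between $N^{-2}$ and $1$. Nodes in different classes $c,c'\in\{0,\dots,N-1\}$ modulo $N$ are at distance exactly $|c-c'|>1/N$.

\emph{A rational function for each variable.} Let $\Pi_c=\prod_{u\in U_c}(X-u)$. Let $I_c$ be the polynomial of degree less than $r$ with $I_c(g_l)=C_{lc}\Pi_c(g_l)$ for all $l$. Lagrange's formula gives $\|I_c\|\le N^{2r}$. So the polynomial
\[
G_c=\prod_{l=1}^r(X-g_l)+N^{4r}I_c
\]
has $\|G_c\|\le1$, and $|G_c(u)|\ge N^{-r}$ for $u\in U_c$. Write
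\[
F_c=\frac{G_c}{\Pi_c}=\sum_{u\in U_c}\frac{\gamma_u}{X-u},\qquad\gamma_u=\frac{G_c(u)}{\Pi_c'(u)}.
\]
The distances above give
\begin{equation}\label{fields}
N^{23r-12}\le|\gamma_u|\le N^{26r},\qquad|F_c(a)|\le N^{4r}\quad(a\in A),\qquad F_c(g_l)=N^{4r}C_{lc}.
\end{equation}

The terms of $F_c$ almost cancel on $A$. The next assertion says that such cancellation is impossible with half of the terms or fewer.
\begin{quote}
Let $J\subseteq U$ be non-empty, with $\#(J\cap U_c)\le r$ for all $c$. Let $E=\sum_{u\in J}\pm\gamma_u/(X-u)$, with any signs. Then $|E(a)|\ge N^{7r}$ for some $a\in A$.
\end{quote}
To prove it, choose $K\subseteq A$ with $\#(K\cap A_c)=\#(J\cap U_c)$ for all $c$. Let $\Pi_J$ and $\Pi_K$ be the monic polynomials with root sets $J$ and $K$. The polynomial $E\Pi_J$ has degree less than $\#K$. Interpolating it on $K$ and evaluating at some $u\in J$ gives
\[
\pm\gamma_u=\sum_{a\in K}E(a)\cdot\frac{\Pi_J(a)}{\Pi_K'(a)}\cdot\frac{\Pi_K(u)}{\Pi_J'(u)}\cdot\frac1{u-a}.
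\]
In each of the first two fractions, the factors from classes modulo $N$ other than that of the argument cancel in absolute value, by the choice of $K$. The three fractions therefore have absolute values at most $N^{2(r-1)}$, $N^{13(r-1)}$ and $N^2$. By \eqref{fields}, some $a$ has $|E(a)|\ge N^{23r-12}/N^{15r-13}\ge N^{7r}$, as asserted.

\emph{The loss.} Put $n=\#U-1$ and $\Pi=\prod_c\Pi_c$. Polynomials $P$ of degree at most $n$ correspond bijectively to functions
\[
F=\frac P\Pi=\sum_{u\in U}\frac{q_u}{X-u},\qquad q_u=\frac{P(u)}{\Pi'(u)}.
\]
Define the real number
\[
\Phi(P)=N^{15r}\sum_{u\in U}\bigl(|q_u|+|q_u-\gamma_u|\bigr)+\sum_{a\in A}|F(a)|+N^{15r}\sum_{l=1}^r\bigl|F(g_l)-N^{4r}T_l\bigr|.
\]
By \eqref{forcing}, its first term is at least $\Phi_0=N^{15r}\sum_u|\gamma_u|$, and $\Phi_0\le N^{42r}$.

If $b$ is a Boolean solution of \eqref{system}, then $F=\sum_cb_cF_c$ has $\Phi\le\Phi_0+N^{5r}$ by \eqref{fields}.

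Conversely, suppose $\Phi(P)<\Phi_0+N^{7r}$. By \eqref{forcing}, each $q_u$ is within $N^{-8r}$ of some $\hat q_u\in\{0,\gamma_u\}$. The function $\hat F=\sum_u\hat q_u/(X-u)$ is then within $N^{-8r+2}\le N^{-7r}$ of $F$ at each $a\in A$ and each $g_l$. Put $b_c=1$ if $\hat q_u\ne0$ for more than $r$ members $u$ of $U_c$, and $b_c=0$ otherwise. Let $E=\hat F-\sum_cb_cF_c$.

If $E\ne0$, the assertion gives an $a\in A$ with $|E(a)|\ge N^{7r}$. Then $|F(a)|\ge N^{7r}$ by \eqref{fields}, contrary to the bound on $\Phi(P)$. So $\hat F=\sum_cb_cF_c$. If $b$ violated equation $l$, we would have $|\hat F(g_l)-N^{4r}T_l|\ge N^{-5r}$. The same would hold for $F$, and the last term of $\Phi$ would be at least $N^{10r}$, which is again impossible. Hence the formula is satisfiable.

\emph{Unit weights.} Each summand of $\Phi$ has the form $\omega|P(z)-y|/\pi_z$. Here $z$ is a node, $y$ is a rational number of length $N^{O(1)}$, $\omega\in\{1,N^{15r}\}$, and $\pi_z=\prod_{u\in U\setminus\{z\}}|z-u|$.

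Let $z$ lie in the class $c$ modulo $N$, and put $\Delta=\prod_{i=1}^{N-1}|i|$. The members of $U$ in the class $c$ contribute a factor between $N^{-26r}$ and $1$ to $\pi_z$. As $c'$ runs through the other classes, $c-c'$ runs through the non-zero residues modulo $N$. So the other members of $U$ contribute $\Delta^{2r}$ if $c=0$, and $(\Delta/|c|)^{2r}$ otherwise. With $\kappa=(N\Delta)^{2r}$, the number $\kappa\omega/\pi_z$ is therefore a power of $p$ between $1$ and $N^{43r}$. Take that many copies of $(z,y)$. We obtain $k=N^{O(r)}$ points of unit weight whose loss is exactly $\kappa\Phi$.

\emph{Distinct nodes.} Move the $i$th of these points from $(x_i,y_i)$ to $(x_i+ip^T,y_i)$, where $p^T>N^{14}$. The nodes are now distinct. A polynomial with loss at most $\kappa(\Phi_0+N^{7r})$ on either dataset has $\|P\|\le2^{N^{O(1)}}$, independently of $T$, by Lagrange's formula at one copy of each member of $U$. For such a polynomial the two losses differ by at most $k\|P\|p^{-T}$. This is at most $\kappa$ for a suitable $T=N^{O(1)}$.

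Finally take $\varepsilon=N^{-42r}$. If the formula is satisfiable, a $(1+\varepsilon)$-approximate solution has loss at most $\kappa(\Phi_0+N^{5r}+3)$. If it is not, every polynomial has loss at least $\kappa(\Phi_0+N^{7r}-1)$, which is larger. The dataset can be written in time $N^{O(r)}$. An algorithm with the stated running time would thus decide 3SAT in time $2^{O((\sqrt\mu\log\mu)^{2-\delta})}\le2^{O(\mu^{1-\delta/3})}$.
\end{proof}

\section{Applications}

\subsection{Functions of many variables}

Zubarev \cite{zubarev} interleaves the base-$p$ digits of a feature vector to form a single $p$-adic integer $x$, and predicts
\[
\sum_{l=0}^nc_l\binom xl,\qquad c_0,\dots,c_n\in\Z_p.
\]
He proves that these models approximate every continuous function $\Z_p^d\to\Z_p$ uniformly as $n$ grows. His training objective is the mean $p$-adic absolute value of the residuals.

\begin{corollary}
Given data with non-negative integer features and integer targets, $0<\varepsilon\le1/2$ and $b\ge1$, one can find coefficients $c_l\in\Z_p\cap\Q$ whose training loss is at most $1+\varepsilon$ times the minimum, plus $2^{-b}$, in deterministic time $2^{O(\log^2(1/\varepsilon))}(L+n+b)^{O(1)}$.
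\end{corollary}

\begin{proof}
The interleaved features are integers of polynomial length. A polynomial $P$ of degree at most $n$ has all $c_l\in\Z_p$ exactly when $P(0),\dots,P(n)\in\Z_p$. Run the iteration in the proof of Theorem~\ref{main}, adding at each of $0,\dots,n$ a cost that is zero on $\Z_p$ and infinite elsewhere. The admissible polynomials form an additive group, so every iterate is admissible, and so is $P^*-P$ for every admissible $P^*$. Thus \eqref{descent} holds with $\OPT$ taken over admissible polynomials. It remains to choose $M$ and $\tau$ large enough, and polynomial values suffice.
\end{proof}

\subsection{Classification}

Martins \cite{martins} uses a polynomial $Q$ as a classifier, labelling $x$ positive when $|Q(x)|\le1$. In one variable he gives an algorithm that minimises the number of errors when $Q$ is linear.

\begin{corollary}
Given labelled points of $\Q$ and any $n$, a classifier of degree at most $n$ with the fewest errors can be found in polynomial time.
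\end{corollary}

\begin{proof}
The predicted label depends only on $\fl_{1,0}(Q(x))$, so Theorem~\ref{leading} applies with $j=1$ and $M=0$.
\end{proof}

\subsection{Learning from an unknown distribution}

Let $(x,y)$ be drawn from any distribution on pairs of integers of at most $b$ bits. The \emph{risk} of a polynomial $P$ is the expectation of $\min(1,|P(x)-y|)$. We assume no relationship between $x$ and $y$.

\begin{corollary}
Let $0<\varepsilon,\delta\le1/2$. From
\[
k=O\Bigl(\varepsilon^{-2}\Bigl((n+1)\log\frac{n+1}\varepsilon+\log\frac1\delta\Bigr)\Bigr)
\]
independent samples one can find, in time $2^{O(\log^2(1/\varepsilon))}(kb)^{O(1)}$, a polynomial of degree at most $n$ whose risk, with probability at least $1-\delta$, is within $\varepsilon$ of the infimum over all such polynomials.
\end{corollary}

\begin{proof}
Let $j$ be least with $p^{-j}\le\varepsilon/4$. For $y\in\Z$, the cost $\max(p^{-j},\min(1,|z-y|))$ depends only on $\fl_{j,j}(z)$. Theorem~\ref{leading} therefore finds a polynomial whose empirical risk is within $\varepsilon/4$ of the least possible. By Lemma~\ref{pivot} we may replace it by the interpolant of at most $n+1$ samples.

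We now use the sample compression argument of Littlestone and Warmuth \cite{lw}. There are at most $(k+1)^{n+1}$ sets of at most $n+1$ indices. The interpolant of one such set, when defined, is independent of the other samples. By Hoeffding's inequality, its risk exceeds its mean loss on those samples by more than $\varepsilon/8$ with probability at most $\exp(-(k-n-1)\varepsilon^2/32)$. That mean is within $(n+1)/k\le\varepsilon/8$ of its empirical risk.

Also fix a polynomial whose risk is within $\varepsilon/4$ of the infimum. Its empirical risk exceeds its risk by more than $\varepsilon/4$ with probability at most $\exp(-k\varepsilon^2/8)$. For $k$ as stated, all these probabilities sum to at most $\delta$. When none of the bad events occurs, the errors sum to at most $\varepsilon$.
\end{proof}

\section{Open problems}

The taxonomy example in \cite{bmp} uses $p=409$, which is far beyond the reach of the bound in Remark~\ref{constants}. Is there a constant-factor approximation whose running time is polynomial in $L$ and $p$ together, or even in $L$ and $\log p$?

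What is the least degree that can replace $2(p+1)j+1$ in Theorem~\ref{factor}? Can the atoms be replaced by a much smaller set, so that the algorithm becomes usable for $p=2$?

The reduction in Theorem~\ref{exact} uses nodes with many digits. Is the exact problem still NP-hard when all nodes and targets are integers bounded by a polynomial in $k$?

The descent in Theorem~\ref{main} uses the fact that the models form an additive group. Is there an approximation scheme for rational functions of degree at most $n$, which do not?

\section{Conclusion}

For each fixed prime, $p$-adic polynomials of any degree can be fitted to arbitrary data, to any fixed relative accuracy, in polynomial time. Under the Satisfiability Hypothesis, the price of accuracy $\varepsilon$ is a factor $2^{\log^{2\pm o(1)}(1/\varepsilon)}$. The algorithm searches over the factors of a polynomial, and those factors are arranged on the same tree as the data. Other $p$-adic models with a multiplicative description may be trainable in the same way.

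\end{document}
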